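# Oracle Inference for Finitely Many Shared Coefficients in Combining Arbitrarily Many Studies with Repeated Measurements

Claude

*Autonomous unpublished manuscript*

**Summary.** Studies of one scientific question often share regression coefficients, and pooling is useful when the shared values can be found. We consider marginal models for $K$ independent studies, each with at least $n$ independent subjects. Each of a fixed number of coefficients takes a fixed but unknown number of values across studies. The fused lasso with the adaptation of parameter ordering (FLAPO) has the oracle property for fixed $K$, and we show that it can lose this property once $K/n\to\infty$. We construct an estimator that has the oracle limiting distribution as $n\to\infty$ with no condition on $K$. Let $\Delta$ be the smallest gap between values, $s$ the largest single-study standard error, and $\pi_0$ the smallest fraction of subjects sharing a value. We assume smoothness, identifiability, $2+\delta$ moments and $\log(1/\pi_0)=o(n)$, and we tune the method using lower bounds on $\Delta$ and $\pi_0$. It then suffices that $\Delta/s\to\infty$ and $\Delta/s\ge(1+\epsilon)\{2\log(1/\pi_0)\}^{1/2}$. Conversely, no estimator has the oracle distribution uniformly over a Gaussian submodel unless $\Delta/s-\{2\log(1/\pi_0)\}^{1/2}\to\infty$. Oracle inference is therefore possible in settings where neither the grouping nor the ordering of the studies can be recovered.

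**Key words:** Data integration; Estimating equation; Misclassification; Oracle property; Separation threshold.

## 1. Introduction

The subject of this article is inference on regression coefficients shared by some members of a large collection of longitudinal or clustered studies. A surveillance network, for instance, may have many sites, each with a moderate sample and its own within-subject correlation. A covariate effect may take only a few values over the network, but it is not known which sites share a value.

Wang, Wang, and Song (2016) treated this problem by adding a fused lasso penalty to the quadratic inference functions (QIF) of Qu, Lindsay, and Li (2000). Their method, FLAPO, penalizes differences between coefficients that are adjacent in an estimated ordering. For a fixed number $K$ of studies, their Theorems 1 and 2 give consistency at the pooled rate, selection consistency and the oracle normal limit. They asked whether the ordering can still be recovered when the number of parameters diverges, and left the integration of many studies as an open problem. Related uses of a preliminary ordering appear in Ke, Fan, and Wu (2015) and Tang and Song (2016).

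Theory for growing $K$ has mostly proceeded by recovering every group membership. Hector (2022) showed that a local minimizer of a concavely penalized QIF equals the oracle estimator with probability tending to one. Chen and Mukherjee (2026) obtained exact clustering and pooled normality in semiparametric models, with $K$ bounded by a power of the smallest study size $n$. The panel data literature follows the same route (Bonhomme and Manresa, 2015; Su, Shi, and Phillips, 2016), and the linear theory of Chetverikov and Manresa (2022) reaches $\log K=o(n)$. These papers cover features that we do not, such as dependent observations or infinite-dimensional nuisance functions. However, exact recovery requires in general a gap of order $\{(\log K)/n\}^{1/2}$ between distinct values.

The closest earlier result that we know is due to Dzemski and Okui (2020), who proved pooled normality in a location model while allowing some misclassification. In our notation they require $\log K=o(n/\log^2 n)$. They also require the fraction of units at risk of misclassification to be $o(N^{-1/2})$, where $N$ is the total sample size. A mixture likelihood would avoid classification, but none is available when every study has its own unspecified distribution.

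We remove the condition on $K$ altogether. For a fixed number of distinct values and under standard regularity conditions, the separation needed for the oracle distribution is determined by the smallest group share $\pi_0$. When $\pi_0$ is bounded away from zero, any gap of larger order than $n^{-1/2}$ suffices for a suitably tuned estimator. When $\pi_0\to0$ with $\log(1/\pi_0)=o(n)$, the threshold is $\{2\log(1/\pi_0)\}^{1/2}$ single-study standard errors to first order. A lower bound over all estimators shows that neither condition can be relaxed in general. The estimator is not FLAPO itself, because FLAPO can fail for large $K$ even when all studies are identical.

Our construction multiplies the score of each study by a *filter*, which makes the estimating equation exactly unbiased whether or not the study is correctly labelled. The filter tends to one for most correctly labelled studies, so it costs no efficiency.

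Several ingredients have precedents. Products that vanish on every component of a mixture occur in Lindsay (1989) and Vidal, Ma, and Sastry (2005). Rabani, Schulman, and Swamy (2014) learn mixtures from products of repeated observations, and Sun, Liu, and Tchetgen Tchetgen (2023) use products to guard against invalid instruments. We use cross-fitting as in Chernozhukov et al. (2018), and we limit the influence of large observations in the spirit of Catoni (2012). The quantity $\{2\log(1/\pi_0)\}^{1/2}$ is the known boundary for almost full recovery of sparse normal means (Butucea et al., 2018). Separations of the same order arise in learning Gaussian mixtures (Regev and Vijayaraghavan, 2017). What we add is that this boundary governs efficient inference in nonlinear marginal models, for every $K$.

Section 2 formulates the model and the estimating equation, and Section 3 gives the algorithm. Section 4 states the large sample results. Section 5 discusses limitations, and Section 6 contains the regularity conditions and all proofs.

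## 2. Formulation and Method

There are $K$ independent studies. Study $k$ has $n_k$ independent and identically distributed subjects, each contributing a vector $Y_{k,i}$ of repeated measurements. Put $n=\min_k n_k$ and $N=\sum_k n_k$. The marginal model is $E(Y_{k,ij}\mid X_{k,i})=h(X_{k,ij}^T\beta_k^0)$, with $h$ known and $\beta_k^0\in\mathbb R^p$. The extended score $g_{k,i}(\beta)$ stacks the vectors
$$
\dot\mu_{k,i}^T\,\Gamma_{k,i}^{-1/2}M_{k,t}\,\Gamma_{k,i}^{-1/2}(Y_{k,i}-\mu_{k,i})
$$
over known basis matrices $M_{k,t}$. Here $\mu_{k,i}$ is the mean vector at $\beta$, $\dot\mu_{k,i}$ is its Jacobian, and $\Gamma_{k,i}$ is the diagonal matrix of variance functions. The only consequence of the model that we use is that $\gamma_k(\beta)=Eg_{k,i}(\beta)$ vanishes at $\beta_k^0$. Define
$$
G_k=\partial\gamma_k(\beta_k^0),\quad \Sigma_k=\operatorname{var}\{g_{k,i}(\beta_k^0)\},\quad W_k=G_k^T\Sigma_k^{-1},\quad J_k=W_kG_k .
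$$

Across studies, the $l$th coefficient takes $B_l$ values $\theta^0_{l,1}<\dots<\theta^0_{l,B_l}$. We collect these in $\theta^0\in\mathbb R^d$, where $d=\sum_lB_l$. Different covariates may partition the studies differently. A *label* is a vector $z=(z_1,\dots,z_p)$ with $1\le z_l\le B_l$, and there are $L=\prod_lB_l$ labels. Let $A_z$ be the selection matrix with $A_z\theta=(\theta_{1,z_1},\dots,\theta_{p,z_p})^T$. Study $k$ has an unknown label $z_k$, so that $\beta_k^0=A_k\theta^0$ with $A_k=A_{z_k}$.

*Group* $(l,b)$ consists of the studies with $z_{k,l}=b$, and $N_{l,b}$ is its number of subjects. Three quantities describe the difficulty of the problem:
$$
\Delta=\min_{l,b}(\theta^0_{l,b+1}-\theta^0_{l,b}),\qquad \pi_0=\min_{l,b}N_{l,b}/N,\qquad s^2=\max_{k,l}\{(n_kJ_k)^{-1}\}_{ll}.
$$
We set $\Delta=\infty$ if all $B_l=1$.

An oracle who knows all labels and weights has information matrix, score and linearized estimator
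$$
\mathcal I=\sum_kn_kA_k^TJ_kA_k,\qquad S=\sum_k\sum_iA_k^TW_kg_{k,i}(\beta_k^0),\qquad \theta^{\rm or}=\theta^0-\mathcal I^{-1}S. \tag{1}
$$
For fixed $K$, $\theta^{\rm or}$ is the first-order expansion of the QIF estimator with known grouping. Its covariance $\mathcal I^{-1}$ is thus the benchmark used by Wang et al. (2016), written in terms of values instead of adjacent differences.

FLAPO minimizes $\sum_kQ_k(\beta_k)$ plus a penalty. Here $Q_k=n_k\bar g_k^TC_k^{-1}\bar g_k$, where $\bar g_k$ and $C_k$ are the study averages of $g_{k,i}$ and $g_{k,i}g_{k,i}^T$. The penalty is a weighted sum of absolute adjacent differences and the absolute value of one extreme coefficient per covariate.

Two biases arise when $K$ is large. Estimating $C_k$ from the same data as $\bar g_k$ produces a bias of order $1/n$ (Newey and Smith, 2004), and misclassified studies produce another. Neither bias decreases with $K$, whereas the standard error does.

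To remove both, suppose that a pilot part of the data has supplied a set $\mathcal K$ of retained studies, estimated labels $\hat z_k$, weights $\hat W_k$, and estimates $v_{k,z}$ of $\gamma_k(A_z\theta^0)$. Divide the other subjects of study $k$ into $L$ disjoint blocks, one for each label. Let $\bar g_{k,z}$ be the average extended score in block $z$. We propose the estimating function
$$
U(\theta)=\sum_{k\in\mathcal K}n_kA_{\hat z_k}^T\hat W_k\,\bar g_{k,\hat z_k}(A_{\hat z_k}\theta)\prod_{z\ne\hat z_k}f_{k,z}(\theta),\qquad f_{k,z}(\theta)=\frac{v_{k,z}^T\bar g_{k,z}(A_z\theta)}{\|v_{k,z}\|^2}. \tag{2}
$$
The product is the filter. Given the pilot data, the $L$ factors of each summand are independent, and the factor belonging to the true label has mean zero at $\theta^0$. Hence $U(\theta^0)$ has conditional mean exactly zero.

For example, take two study means $\theta_1,\theta_2$ and the score $Y-\beta$. A summand is then proportional to $(\bar Y'-\theta_1)(\bar Y''-\theta_2)$, where the two averages use different subjects. Its expectation vanishes at the true values in both groups.

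## 3. Implementation

The tuning parameters are a resolution $\tau>0$, a share $\pi\in(0,1]$ and a fixed number $V\ge3$ of folds. They determine
$$
\eta=\max\{\tau,(n^{1/2}\tau)^{-1}\},\qquad \rho=\log(1/\eta),\qquad r=\tau/\rho,\qquad T=1/(\rho\tau).
$$
Let $\mathcal B$ be a compact box containing the coefficients. Define the observable envelope
$$
\xi_{k,i}=\sup_{\mathcal B}\|g_{k,i}\|+\sup_{\mathcal B}\|\partial g_{k,i}\|+\operatorname{Lip}_{\mathcal B}(\partial g_{k,i}),
$$
where $\operatorname{Lip}$ denotes the Lipschitz constant. Unmarked norms are Euclidean or operator norms.

Split every study into $V$ equal folds. We take $n_k$ to be a multiple of $V$. Otherwise we drop fewer than $V$ subjects per study, which changes $\mathcal I$, $s$ and $\pi_0$ by immaterial factors $1+O(1/n)$. In rotation $j=1,\dots,V$, fold $j$ is the score fold, the next fold in cyclic order is the filter fold, and the other $V-2$ folds are the pilot data.

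**Step 1 (initial estimates).** Let $g^\circ_{k,i}=g_{k,i}1(\xi_{k,i}\le T)$, and let $\hat g_k$ be its pilot average. Let $\beta_k'$ minimize $\|\hat g_k\|$ over $\mathcal B$. Put $\hat G_k=\partial\hat g_k(\beta_k')$, and let $\hat\Sigma_k$ be the pilot average of $g^\circ_{k,i}g^{\circ T}_{k,i}$ at $\beta_k'$. Set $\hat W_k=\hat G_k^T\hat\Sigma_k^{-1}$ and $\hat J_k=\hat W_k\hat G_k$. Call study $k$ *stable* if $\hat W_k$, $\hat J_k$ and $\hat J_k^{-1}$ exist and have norm at most $\rho$. Define
$$
\beta_k^*=\beta_k'-\hat J_k^{-1}\hat W_k\hat g_k(\beta_k')
$$
for a stable study, and $\beta_k^*=\beta_k'$ otherwise.

**Step 2 (scan of the ordered estimates).** For each $l$, sort the $\beta^*_{k,l}$ and give study $k$ the mass
$$
N^{-1}\sum_{k'}n_{k'}1(|\beta^*_{k',l}-\beta^*_{k,l}|\le2r).
$$
Initially all studies are candidates. Choose a candidate of largest mass, declare its estimate a center, and remove all candidates at distance less than $\tau-4r$ from that center. Repeat while some candidate has mass at least $\pi/2$. Let $\hat B_l$ be the number of centers, and let $\tilde\theta$ collect the centers, sorted within each covariate.

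**Step 3 (labels).** Let $\hat z_{k,l}$ index the center nearest to $\beta^*_{k,l}$, and put $v_{k,z}=\hat g_k(A_z\tilde\theta)$. Include $k$ in $\mathcal K$ if it is stable and
$$
\|\beta_k^*-A_{\hat z_k}\tilde\theta\|_\infty\le4r,\qquad \|v_{k,z}\|\ge\rho^{-1}\|(A_z-A_{\hat z_k})\tilde\theta\|_\infty\quad\text{for all }z\ne\hat z_k. \tag{3}
$$

**Step 4 (filtered equation).** Use the score fold as block $\hat z_k$. Divide the filter fold as evenly as possible among the other labels. Let $\hat\theta^{(j)}$ be any root of (2) with $\|\theta-\tilde\theta\|_\infty\le4r$.

**Step 5 (averaging).** Report $\hat\theta=V^{-1}\sum_j\hat\theta^{(j)}$. From the first rotation, report the $\hat B_l$, the labels $\hat z_k$ and $\hat{\mathcal I}=\sum_{k\in\mathcal K}n_kA_{\hat z_k}^T\hat J_kA_{\hat z_k}$.

If a step is undefined, or the rotations disagree on some $\hat B_l$, the output is arbitrary. The proofs show that this has probability tending to zero.

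## 4. Large Sample Properties

Limits are taken as $n\to\infty$. The number of studies, their sizes and distributions, the labels and $\theta^0$ may all vary with $n$. Assumptions 1–3 are listed in Section 6.1. They require fixed $p$ and $B_l$, smooth scores with $2+\delta$ moments, and identifiability with nonsingular score covariance, uniformly over studies. They imply $s^2\asymp1/n$.

We first show that the theorem of Wang et al. (2016) cannot be extended to all $K$ without changing the estimator.

**Proposition 1.** *Consider an intercept-only model with identity link and one Bernoulli$(1/4)$ outcome per subject. Let $n_k=n$ and $K/n\to\infty$. Let $\hat\beta$ be the FLAPO or full fused lasso estimator, with any tuning parameter and any nonnegative weights. There is $c>0$ such that*
$$
\operatorname{pr}\big(\hat\beta_1=\dots=\hat\beta_K,\ |\hat\beta_1-1/4|\le c/n\big)\to0 .
$$

Here $N^{-1/2}=o(1/n)$, so selection consistency and root-$N$ consistency cannot both hold. The proof is in Section 6.2. Our main result follows.

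**Theorem 1.** *Suppose that Assumptions 1–3 hold and that, for some fixed $\epsilon>0$,*
$$
\pi\le\pi_0,\quad \tau\le\Delta,\quad \tau\to0,\quad n^{1/2}\tau\to\infty,\quad (1-2/V)\tau^2\ge2(1+\epsilon)s^2\log(1/\pi). \tag{4}
$$
*Then the following hold for every sequence of values of $K$.*

*(a) (Oracle equivalence.) With probability tending to one, $\hat B_l=B_l$ for all $l$. Moreover $\mathcal I^{1/2}(\hat\theta-\theta^{\rm or})=o_p(1)$, and $\hat\theta_{l,b}-\theta^0_{l,b}=O_p(N_{l,b}^{-1/2})$.*

*(b) (Selection.) In each group, the fraction of subjects whose study has $\hat z_k\ne z_k$ tends to zero in probability. If also $(1-2/V)\tau^2\ge8(1+\epsilon)s^2\log K$, then $\operatorname{pr}(\hat z_k=z_k\text{ for all }k)\to1$.*

*(c) (Asymptotic normality.) $\mathcal I^{1/2}(\hat\theta-\theta^0)\to N(0,I_d)$ in distribution, and $\mathcal I^{-1/2}\hat{\mathcal I}\,\mathcal I^{-1/2}\to I_d$ in probability.*

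The proof occupies Sections 6.3–6.6. The number of studies enters only the exact recovery statement in (b), which we include for comparison with earlier work. Condition (4) translates into conditions on the model as follows.

**Corollary 1.** *Under Assumptions 1–3, tuning parameters satisfying (4) exist whenever, for some fixed $\epsilon'>0$,*
$$
\log(1/\pi_0)=o(n),\qquad \Delta/s\to\infty,\qquad \Delta/s\ge(1+\epsilon')\{2\log(1/\pi_0)\}^{1/2}. \tag{5}
$$
*If $\Delta$ and $\pi_0$ are bounded away from zero, one may take $V=3$, $\tau=\lambda n^{-1/2}$ and $\pi=1/\lambda$, for any $\lambda\to\infty$ with $\lambda n^{-1/2}\to0$.*

For the first claim, take $\pi=\pi_0$, take $V$ large enough that $(1-2/V)(1+\epsilon')^2>1$, and let $\tau$ be the smaller of $\Delta$ and $[\{1+\log(1/\pi_0)\}/n]^{1/4}$. The second claim follows from $\log\lambda=o(\lambda^2)$. Its conditions on $\lambda$ have the same form as those of Wang et al. (2016). For fixed $K$, Theorem 1 then gives all three of their conclusions for our estimator.

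To see that (5) is sharp, consider the following Gaussian submodel. Each study has $n$ independent $N(\beta_k^0,1)$ observations, so $s=n^{-1/2}$. Let $0<\pi_0\le1/2$, with $K_2=\pi_0K$ an integer. Let $\mathcal P$ contain all configurations in which some $K_2$ studies have a common mean $\theta_2\in[\Delta,\Delta+s]$ and the others have mean zero. Estimators may use $\Delta$ and $\pi_0$.

**Theorem 2.** *Let the sequences $K$, $\pi_0$ and $\Delta>0$ be arbitrary.*

*(a) If an estimator satisfies $(nK_2)^{1/2}(\hat\theta_2-\theta_2)\to N(0,1)$ in distribution along every sequence of configurations in $\mathcal P$, then $\Delta/s-\{2\log(1/\pi_0)\}^{1/2}\to\infty$.*

*(b) If an estimated ordering ranks the $K_2$ studies above all others with probability tending to one along every such sequence, then $\Delta/s-(2\log K)^{1/2}\to\infty$.*

The proof is in Section 6.7. Part (b) is a standard bound for normal means (compare Butucea et al., 2018).

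Part (a) shows that the constant 2 in (5) is optimal. When $\pi_0$ is bounded away from zero, $\Delta/s\to\infty$ is both necessary and sufficient. For example, take two equal groups with $\Delta=n^{-1/2}\log\log n$, and any $K\ge n$. No method recovers the ordering or the labels, yet Theorem 1 gives the oracle distribution.

We finish with two remarks on inference. By Theorem 1(c), $u^T(\hat\theta-\theta^0)/(u^T\hat{\mathcal I}^{-1}u)^{1/2}$ is asymptotically standard normal for any deterministic $u\neq0$. Ordinary Wald intervals for values and their differences are therefore valid.

Zero values can also be exploited if all nonzero values are at least $\tau$ in magnitude. The rule $|\hat\theta_{l,b}|>\tau/2$ then finds the set $R$ of nonzero coordinates with probability tending to one. The estimator $\hat{\mathcal I}_{RR}^{-1}(\hat{\mathcal I}\hat\theta)_R$ has error $\hat{\mathcal I}_{RR}^{-1}\{\hat{\mathcal I}(\hat\theta-\theta^0)\}_R$. By (a) and (c), this is asymptotically equivalent to the error $-\mathcal I_{RR}^{-1}S_R$ of the oracle who also knows the zeros.

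## 5. Concluding Remarks

With a fixed number of shared values, the separation required for oracle inference depends on the smallest group share and not on the number of studies. The filter makes this possible by turning misclassification from a source of bias into a vanishing contribution to variance.

The result has limits. Every coefficient must take a fixed number of values, so a separate intercept for each study is covered only when $K$ is fixed. Independence between subjects is essential to the exact unbiasedness of (2). Tuning at the threshold uses lower bounds on $\Delta$ and $\pi_0$, and we have not analyzed a data-driven choice. When $\pi_0\to0$, our two bounds agree only to first order. Finally, the auxiliary quantities in Section 3 were chosen for the proofs, and we have not studied finite-sample performance.

## 6. Supplementary Materials

### 6.1 Regularity conditions and tools

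The constants $c_0,C_0>0$ and $\delta\in(0,1]$ do not depend on $k$, $K$ or $n$.

**Assumption 1.** The numbers $p,B_1,\dots,B_p$ are fixed, and the score dimensions are bounded. Every $\beta_k^0$ lies in a fixed compact box $\mathcal B$, at distance at least $c_0$ from its boundary.

**Assumption 2.** Each $g_{k,i}$ is continuously differentiable on $\mathcal B$, and $E\xi_{k,i}^{2+\delta}\le C_0$.

**Assumption 3.** The eigenvalues of $\Sigma_k$ are at least $c_0$, and $\|\gamma_k(\beta)\|\ge c_0\|\beta-\beta_k^0\|$ on $\mathcal B$.

The last inequality holds, for example, with a canonical link, bounded covariates with uniformly nonsingular second moment matrix, and the identity among the basis matrices. In that case $p$ components of $-\gamma_k$ form a strongly monotone map.

Below, $c$ and $C$ are positive constants, all bounds are uniform in $k$, and $n$ is sufficiently large. The assumptions imply that $W_k$, $J_k$ and $J_k^{-1}$ are bounded. Put
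$$
\Lambda=\sum_kn_kA_k^TA_k=\operatorname{diag}(N_{l,b}),\qquad \omega_k=n_k\sum_lN_{l,z_{k,l}}^{-1}.
$$
Then, with matrix inequalities in the positive semidefinite order,
$$
c\Lambda\le\mathcal I\le C\Lambda,\qquad n_k\|\Lambda^{-1/2}A_k^T\|^2\le\omega_k,\qquad \sum_k\omega_k=d. \tag{6}
$$
Under (4) we have $\eta\to0$, $\tau\le\eta$ and $n^{-1/2}\le\tau\eta\le r$. Also $\rho\to\infty$, while $\rho^a\eta^b\to0$ for all fixed $a,b>0$. Put $\kappa=\delta/4$.

We use three standard inequalities.

**(F1)** Let $\phi_i$ be independent, centered, random Lipschitz maps on a box of diameter $D$, with domain and range of bounded dimension. Then
$$
E\sup\Big\|\sum_i\phi_i\Big\|\le C\Big\{\sum_iE(\sup\|\phi_i\|+D\operatorname{Lip}\phi_i)^2\Big\}^{1/2}.
$$
This follows from symmetrization and the entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.8).

**(F2)** Let $Z$ be the supremum of the absolute centered empirical mean of $\nu$ independent and identically distributed observations, over a separable class bounded by $b$ with variances at most $v$. For $x>0$,
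$$
\operatorname{pr}\{Z>2EZ+C(vx/\nu)^{1/2}+Cbx/\nu\}\le e^{-x}
$$
(Bousquet, 2002).

**(F3)** The average of $\nu$ independent centered variables, bounded by $b$ and with variances at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\{-\nu t^2/(2v+2bt/3)\}$. This is Bernstein's inequality.

### 6.2 Proof of Proposition 1

Write $u_k=\bar Y_k-\beta$. The variance function cancels from $Q_k$, leaving
$$
Q_k(\beta)=nu_k^2/C_k,\qquad C_k=\beta(1-\beta)+(1-2\beta)u_k .
$$
On $[1/8,1/2]$ we have $C_k\ge1/64$, so $|Q_k''|\le Cn$. Also $Q_k'=n(-2u_k/C_k+2u_k^3/C_k^2)$. At $\beta=1/4$, with $v=3/16$, this gives
$$
Q_k'/n=-2u_k/v+u_k^2/v^2+O(|u_k|^3).
$$
Hence $EQ_k'(1/4)=16/3+O(n^{-1/2})$ and $\operatorname{var}Q_k'(1/4)=O(n)$. Since $K/n\to\infty$, we have $\sum_kQ_k'(1/4)\ge5K$ with probability tending to one.

On that event, $\sum_kQ_k'(\beta)>0$ whenever $|\beta-1/4|\le c/n$, for a small enough $c$. Along the diagonal $\beta_1=\dots=\beta_K=\beta>0$, the penalty is nondecreasing in $\beta$. No diagonal point in this interval can therefore be a minimizer. ∎

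### 6.3 The initial estimates

Fix a rotation. Put $e_k=\|\beta_k^*-\beta_k^0\|_\infty$ and $Z_k=\sup_{\mathcal B}\|\hat g_k-\gamma_k\|$. Consider the pilot averages of the entries of $\partial g^\circ_{k,i}(\beta_k^0)$, of the entries of $g^\circ_{k,i}g_{k,i}^{\circ T}(\beta_k^0)$, and of $\xi_{k,i}^21(\xi_{k,i}\le T)$. Let $Z_k'$ be the largest absolute deviation of these averages from their expectations.

Call study $k$ *regular* if $Z_k\le\tau\eta^\kappa$ and $Z_k'\le\eta^{1/2}$. Define
$$
x_n=(1-2/V)\tau^2/(2s^2),\qquad \zeta_k=(1+e_k/\tau)^{2L}\,1(e_k\ge\tau-9r).
$$
Note that $x_n\asymp n\tau^2\ge\eta^{-2}$.

**Lemma 1.** *Under the conditions of Theorem 1:*

*(i) Study $k$ is irregular with probability at most $C\eta^\kappa$. A regular study is stable and satisfies $\max(e_k,Z_k)\le r$ and $\|\hat W_k-W_k\|+\|\hat J_k-J_k\|\le C\eta^{2\kappa}$.*

*(ii) For each fixed $u>0$, $\operatorname{pr}(e_k>u\tau)\le\exp[-\{u^2-o(1)\}x_n]$.*

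*(iii) $E\zeta_k\le\pi\eta$.*

*Proof.* Trimming changes the mean score by at most
$$
E\{\xi_{k,i}1(\xi_{k,i}>T)\}\le C(\rho\tau)^{1+\delta}\le C\tau\eta^{2\kappa}. \tag{7}
$$
Apply (F1), and then (F2) with $x=n\tau^2t$. Since $T\tau=1/\rho$, we obtain
$$
EZ_k\le C\tau\eta^{2\kappa},\qquad \operatorname{pr}(Z_k>C_1\tau t)\le\exp(-n\tau^2t)\quad(t\ge1). \tag{8}
$$
The summands defining $Z_k'$ are bounded by $T^2$ and have variances at most $CT^2$. By (F3),
$$
\operatorname{pr}(Z_k'>y)\le C\exp(-cn\tau^2\rho^2y^2)\quad(0<y\le1). \tag{9}
$$

Since $\|\hat g_k(\beta_k')\|\le\|\hat g_k(\beta_k^0)\|\le Z_k$, Assumption 3 gives $\|\beta_k'-\beta_k^0\|\le2Z_k/c_0$. Whether or not the study is stable, it follows that
$$
e_k\le C\rho^2Z_k. \tag{10}
$$
Trimming changes $G_k$ and $\Sigma_k$ by at most $CT^{-\delta}\le C\eta^{2\kappa}$. The Lipschitz bounds then give, for all $\beta$ on the segment from $\beta_k^0$ to $\beta_k'$,
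$$
\|\partial\hat g_k(\beta)-G_k\|+\|\hat\Sigma_k-\Sigma_k\|\le C\{Z_k'+\eta^{2\kappa}+(1+Z_k')Z_k\}. \tag{11}
$$
When the right side is $o(1)$, the study is stable, and the errors of $\hat W_k$, $\hat J_k$ and $\hat J_k^{-1}$ obey a bound of the same form. Part (i) follows from (8)–(11) and Markov's inequality.

For (ii), consider the event on which $Z_k\le C_1\tau\rho^{1/4}$ and $Z_k'\le\rho^{-1/2}$. Its complement has probability at most $C\exp(-cn\tau^2\rho^{1/4})$, which is negligible relative to the claimed bound. On the event, (11) is $O(\rho^{-1/2})$. Expanding $\hat g_k(\beta_k')$ about $\beta_k^0$ and using (7), we get
$$
\begin{aligned}
\beta_k^*-\beta_k^0&=-J_k^{-1}W_k\hat g_k(\beta_k^0)+O(\rho^{-1/2}Z_k)\\
&=-J_k^{-1}W_k\{\hat g_k(\beta_k^0)-E\hat g_k(\beta_k^0)\}+o(\tau),
\end{aligned}
$$
with a deterministic bound on the last remainder.

Coordinate $l$ of the leading term is an average of $(1-2/V)n_k$ centered variables bounded by $CT$. Their variance is at most $(J_k^{-1})_{ll}$, which lies between $c$ and $n_ks^2$. Since $T\tau\to0$, (F3) gives the exponent $\{u^2-o(1)\}x_n$. The union bound over coordinates contributes a constant factor, which is absorbed because $x_n\to\infty$.

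For (iii), choose $u<1<a$ with $u^2/a>1/(1+\epsilon)$. By (8), every fixed moment of $Z_k/\tau$ is bounded. Eventually $\tau-9r>u\tau$, so Hölder's inequality, (10) and (ii) give
$$
E\zeta_k\le C\rho^{4L}\exp[-\{u^2/a-o(1)\}x_n].
$$
By (4), $\exp\{-x_n/(1+\epsilon)\}\le\pi$. Hence $E\zeta_k\le C\rho^{4L}\pi e^{-cx_n}\le\pi\eta$. ∎

### 6.4 The scan and the labels

Let $\mathcal E$ be the event, determined by the pilot data, on which both of the following hold:

- In every group $(l,b)$, the irregular studies contain at most $\eta^{\kappa/2}N_{l,b}$ subjects.
- $\sum_kn_k\zeta_k\le\eta^{1/2}\pi N$.

Lemma 1 and Markov's inequality give $\operatorname{pr}(\mathcal E)\to1$. No union bound over studies is involved. On $\mathcal E$,
$$
\sum_{k\ \rm irregular}\omega_k\le d\,\eta^{\kappa/2}. \tag{12}
$$

**Lemma 2.** *On $\mathcal E$, we have $\hat B_l=B_l$ for all $l$ and $\|\tilde\theta-\theta^0\|_\infty\le3r$. Put $D_{k,z}=\|(A_z-A_{\hat z_k})\theta^0\|_\infty$, which is at least $\tau$ for $z\ne\hat z_k$. Then, for $z\neq\hat z_k$:*

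*(i) A regular study is retained and has $\hat z_k=z_k$. It satisfies $\|v_{k,z}-\gamma_k(A_z\theta^0)\|\le Cr$ and $\|v_{k,z}\|\ge cD_{k,z}$.*

*(ii) Every retained study satisfies $\|v_{k,z}\|\ge D_{k,z}/(2\rho)$.*

*(iii) A retained study with $\hat z_k\ne z_k$ satisfies $1\le(1+D_{k,z_k}/\tau)^{2L}\le C\zeta_k$.*

*Proof.* Fix $l$. Suppose inductively that the centers chosen so far lie within $3r$ of distinct true values, and call these values found. Let $\pi_*$ be the largest share $N_{l,b}/N$ of an unfound value, with $\pi_*=0$ if there is none.

Every remaining candidate is at least $\tau-7r$ from each found value. Suppose that it is also more than $3r$ from each unfound value. A study $k'$ counted in its mass then either has a found value and $e_{k'}\ge\tau-9r$, or has an unfound value and $e_{k'}>r$. In the first case $\zeta_{k'}\ge1$, and in the second $k'$ is irregular. The mass of such a candidate is therefore at most
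$$
\eta^{1/2}\pi+B_l\eta^{\kappa/2}\pi_*. \tag{13}
$$
If all values have been found, this is below $\pi/2$ and the scan stops.

Otherwise $\pi_*\ge\pi$. Take a regular study in the largest unfound group. Its estimate is at least $\Delta-4r\ge\tau-4r$ from every center, so it is still a candidate. Its mass is at least $(1-\eta^{\kappa/2})\pi_*$, which exceeds both $\pi/2$ and (13). The next center is thus within $3r$ of an unfound value. This completes the induction, and sorting matches centers to values because $6r<\Delta$.

In each coordinate, a regular study is within $4r$ of its own center and at least $\tau-4r$ from the others. Hence $\hat z_k=z_k$, and the first condition in (3) holds. Next,
$$
\|v_{k,z}-\gamma_k(A_z\theta^0)\|\le Z_k+Cr\le Cr,
$$
while $\|\gamma_k(A_z\theta^0)\|\ge c_0D_{k,z}$. Thus $\|v_{k,z}\|\ge c_0D_{k,z}/2$.

For every study, $\|(A_z-A_{\hat z_k})\tilde\theta\|_\infty$ is within $6r$ of $D_{k,z}$, so it lies between $D_{k,z}/2$ and $2D_{k,z}$. This verifies the second condition in (3) for regular studies, and it also proves (ii).

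Finally, a retained study has $\|\beta_k^*-A_{\hat z_k}\theta^0\|_\infty\le7r$, so $|e_k-D_{k,z_k}|\le7r$. If $\hat z_k\ne z_k$, then $e_k\ge\tau-7r$ and $D_{k,z_k}\le e_k+\tau$. This proves (iii). ∎

### 6.5 Linearization of the filtered equation

Let $\mathcal N=\{\theta:\|\theta-\theta^0\|_\infty\le7r\}$, and let $S^{(j)}$ be the part of the sum $S$ that comes from fold $j$.

**Lemma 3.** *In rotation $j$,*
$$
\sup_{\theta\in\mathcal N}\frac{\|\Lambda^{-1/2}\{U(\theta)-VS^{(j)}-\mathcal I(\theta-\theta^0)\}\|}{1+\|\Lambda^{1/2}(\theta-\theta^0)\|}=o_p(1).
$$

*Proof.* Condition on pilot data in $\mathcal E$, and write $E^*$ for conditional expectation. For a random function $\phi$ on $\mathcal N$, put
$$
\|\phi\|_{\mathcal N}=\sup\|\phi\|+r\operatorname{Lip}\phi,\qquad \|\phi\|_*=(E^*\|\phi\|_{\mathcal N}^2)^{1/2}.
$$
The first norm is submultiplicative. Hence so is the second, for conditionally independent factors. Every block has at least $cn_k$ subjects, so Assumption 2 gives
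$$
\|\bar g_{k,z}(A_z\,\cdot)-\gamma_k(A_z\theta^0)\|_*\le C(n^{-1/2}+r)\le Cr. \tag{14}
$$

Let $h_k=\bar g_{k,z_k}$ be the block average belonging to the true label. The $k$th summand of (2) equals $n_kH_k(\theta)h_k(A_k\theta)$, where
$$
H_k(\theta)=\begin{cases}A_k^T\hat W_k\displaystyle\prod_{z\ne z_k}f_{k,z}(\theta),&\hat z_k=z_k,\\[2ex] A_{\hat z_k}^T\hat W_k\,\bar g_{k,\hat z_k}(A_{\hat z_k}\theta)\,\dfrac{v_{k,z_k}^T}{\|v_{k,z_k}\|^2}\displaystyle\prod_{z\ne z_k,\hat z_k}f_{k,z}(\theta),&\hat z_k\ne z_k.\end{cases}
$$
In both cases $H_k$ is conditionally independent of $h_k$. Define $R_k=\Lambda^{-1/2}(H_k-A_k^TW_k)$ for regular studies, and $R_k=\Lambda^{-1/2}H_k$ for the other retained studies. We claim that
$$
\Xi:=\sum_{k\in\mathcal K}n_k\|R_k\|_*^2\le C\rho^{-2}. \tag{15}
$$
There are three kinds of retained study.

*Regular studies.* We have $f_{k,z}(\theta)-1=v_{k,z}^T\{\bar g_{k,z}(A_z\theta)-v_{k,z}\}/\|v_{k,z}\|^2$. By (14) and Lemma 2(i), $\|f_{k,z}-1\|_*\le Cr/D_{k,z}\le C/\rho$. Expanding the product gives $\|\prod_{z\neq z_k} f_{k,z}-1\|_*\le C/\rho$. With Lemma 1(i), this yields $n_k\|R_k\|_*^2\le C\omega_k\rho^{-2}$. By (6), the total contribution is at most $C\rho^{-2}$.

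*Irregular studies with the correct label.* Here $\|\gamma_k(A_z\theta^0)\|\le CD_{k,z}$. By (14) and Lemma 2(ii), $\|f_{k,z}\|_*\le C\rho$. Stability gives $\|\hat W_k\|\le\rho$, so $n_k\|R_k\|_*^2\le C\omega_k\rho^{2L}$. By (12), the total is at most $C\rho^{2L}\eta^{\kappa/2}$.

*Studies with a wrong label.* Put $D=D_{k,z_k}\ge\tau$. We have $\|\gamma_k(A_z\theta^0)\|\le C(D_{k,z}+D)$ for every $z$. Therefore
$$
\|\bar g_{k,\hat z_k}(A_{\hat z_k}\cdot)\|_*\le CD,\qquad \|v_{k,z_k}\|^{-1}\le2\rho/D,\qquad \|f_{k,z}\|_*\le C\rho(1+D/\tau).
$$
Since $\|\Lambda^{-1}\|\le(\pi N)^{-1}$, Lemma 2(iii) gives $\|R_k\|_*^2\le C\rho^{2L}\zeta_k/(\pi N)$. On $\mathcal E$, the total is at most $C\rho^{2L}\eta^{1/2}$. This proves (15).

Now decompose
$$
\begin{aligned}
\Lambda^{-1/2}U(\theta)={}&\Lambda^{-1/2}\sum_{k\ \rm regular}n_kA_k^TW_kh_k(A_k\theta)+\sum_{k\in\mathcal K}n_kR_k(\theta)h_k(\beta_k^0)\\
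&+\sum_{k\in\mathcal K}n_kR_k(\theta)\{h_k(A_k\theta)-h_k(\beta_k^0)\}.
\end{aligned} \tag{16}
$$
The summands of the second sum are conditionally independent and have mean zero *for every* $\theta$. Moreover $E^*\|h_k(\beta_k^0)\|^2\le C/n_k$. By (F1), the supremum of this sum has conditional expectation at most $C\Xi^{1/2}$.

Let $\bar\xi_k$ be the average of $\xi_{k,i}$ over the block defining $h_k$, and put $y=\Lambda^{1/2}(\theta-\theta^0)$. Since $\sum_kn_k\|A_k(\theta-\theta^0)\|^2=\|y\|^2$, the Cauchy–Schwarz inequality bounds the third sum by
$$
\Big(\sum_{k\in\mathcal K}n_k\|R_k\|_{\mathcal N}^2\,\bar\xi_k^2\Big)^{1/2}\|y\|.
$$
The expression in parentheses has conditional expectation at most $C\Xi$.

In the first sum, $h_k$ is the average over fold $j$. On $\mathcal N$,
$$
\|h_k(A_k\theta)-h_k(\beta_k^0)-G_kA_k(\theta-\theta^0)\|\le b_k\|A_k(\theta-\theta^0)\|,
$$
where $b_k=\|\partial h_k(\beta_k^0)-G_k\|+Cr\bar\xi_k$ satisfies $E^*b_k^2\le Cr^2$. These remainders contribute at most $C(\sum_k\omega_kb_k^2)^{1/2}\|y\|=o_p(1)\|y\|$.

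What is left of the first sum is $\Lambda^{-1/2}\{VS^{(j)}+\mathcal I(\theta-\theta^0)\}$ with the irregular studies omitted. Their contribution to $\Lambda^{-1/2}VS^{(j)}$ is conditionally centered, with second moment at most $C\sum_{\rm irregular}\omega_k$. Their contribution to $\Lambda^{-1/2}\mathcal I\Lambda^{-1/2}$ has norm bounded by the same quantity. Both vanish by (12). ∎

### 6.6 Proof of Theorem 1

Put $\bar{\mathcal I}=\Lambda^{-1/2}\mathcal I\Lambda^{-1/2}$ and $\bar S_j=V\Lambda^{-1/2}S^{(j)}$. By (6), the eigenvalues of $\bar{\mathcal I}$ lie in $[c,C]$ and $\bar S_j=O_p(1)$. Lemma 3 says that, uniformly on $\mathcal N$,
$$
\Lambda^{-1/2}U(\theta)=\bar S_j+\bar{\mathcal I}y+o_p(1)(1+\|y\|),\qquad y=\Lambda^{1/2}(\theta-\theta^0). \tag{17}
$$

Since $\Lambda\ge nI_d$, the ball $\|y\|\le n^{1/2}r$ lies within distance $r$ of $\theta^0$. On $\mathcal E$ it is contained in the search region of Step 4, which in turn is contained in $\mathcal N$. The radius of this ball diverges. By (17), with probability tending to one, $y^T\Lambda^{-1/2}U>0$ on its boundary. Brouwer's theorem then gives a root inside the ball.

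For any root in $\mathcal N$, (17) first gives $y=O_p(1)$ and then $y=-\bar{\mathcal I}^{-1}\bar S_j+o_p(1)$. Averaging over the $V$ rotations and using $\sum_jS^{(j)}=S$, we obtain
$$
\Lambda^{1/2}(\hat\theta-\theta^0)=-\Lambda^{1/2}\mathcal I^{-1}S+o_p(1).
$$
Together with Lemma 2 and (6), this proves (a).

The first statement of (b) follows from Lemma 2(i) and the definition of $\mathcal E$. On $\mathcal E$, a wrong label requires $e_k\ge\tau/2-3r$. By Lemma 1(ii), the probability that this occurs for some $k$ is at most $K\exp[-\{1/4-o(1)\}x_n]$. This tends to zero when $x_n\ge4(1+\epsilon)\log K$, because $x_n\to\infty$.

For (c), $S$ is a sum of independent centered vectors with $\operatorname{var}S=\mathcal I$. The Lyapunov sum of $\mathcal I^{-1/2}S$ is at most
$$
C\sum_kn_k\|\Lambda^{-1/2}A_k^T\|^{2+\delta}\le Cn^{-\delta/2}\sum_k\omega_k\to0 .
$$
The normal limit now follows from (a). Finally, separate the three kinds of retained study as in Lemma 3, and account for the discarded studies by (12). On $\mathcal E$ this gives
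$$
\|\Lambda^{-1/2}(\hat{\mathcal I}-\mathcal I)\Lambda^{-1/2}\|\le C(\eta^{2\kappa}+\rho\eta^{\kappa/2}+\rho\eta^{1/2})\to0 .
$$
With (6), this completes the proof. ∎

### 6.7 Proof of Theorem 2

Put $a=\Delta/s$ and $X_k=n^{1/2}\bar Y_k$. Let $\mathcal G$ be the set of studies with mean $\theta_2$, and define
$$
\hat t=(nK_2)^{1/2}(\hat\theta_2-\Delta),\qquad t_{\mathcal G}=K_2^{-1/2}\sum_{k\in\mathcal G}(X_k-a).
$$

We first show that $\hat t-t_{\mathcal G}\to0$ in probability when $\theta_2=\Delta$, by the argument underlying the convolution theorem of Hájek (1970). Fix any sequence of sets $\mathcal G$. Pass to a subsequence along which $(\hat t,t_{\mathcal G})$ converges in distribution to a pair $(t_1,t_2)$. Both marginals are standard normal.

For $0\le u\le1$, the alternative $\theta_2=\Delta+u(nK_2)^{-1/2}$ belongs to $\mathcal P$. Its likelihood ratio $\exp(ut_{\mathcal G}-u^2/2)$ is uniformly integrable. By hypothesis, the law of $t_1$ tilted by $\exp(ut_2-u^2/2)$ is therefore $N(u,1)$. In particular,
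$$
E\{t_1\exp(ut_2-u^2/2)\}=u .
$$
Differentiating at $u=0$ gives $E(t_1t_2)=1$, so $t_1=t_2$ almost surely. The sequence of sets was arbitrary, so the convergence $\hat t-t_{\mathcal G}\to0$ is uniform in $\mathcal G$.

Next put $q=\lfloor1/\pi_0\rfloor\ge2$, and form $K_2$ disjoint blocks of $q$ studies. Draw $\mathcal G$ by choosing one study uniformly and independently from each block. Let $\mathcal G'$ be a conditionally independent draw from the posterior of $\mathcal G$ given the data.

The data have the same joint law with $\mathcal G'$ as with $\mathcal G$. Hence $t_{\mathcal G}-t_{\mathcal G'}\to0$ in probability. Both variables are standard normal, so the convergence also holds in mean square. The posterior factorizes over blocks, and the blocks contribute independent, identically distributed, centered differences. If $i$ and $i'$ are the two selections in the first block, it follows that
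$$
E(X_i-X_{i'})^2=E(t_{\mathcal G}-t_{\mathcal G'})^2\to0. \tag{18}
$$

The posterior probability of study $k$ in this block is proportional to $e^{aX_k}$. Draw $i''$ with these weights from the block with $i$ removed, coupled so that $i'\in\{i,i''\}$. Then $X_{i''}$ is independent of $X_i\sim N(a,1)$. For every $t>0$,
$$
\operatorname{pr}(i'\ne i)\le\operatorname{pr}(|X_i-X_{i''}|\le t)+\operatorname{pr}(|X_i-X_{i'}|>t)\le t+o(1),
$$
by (18). Thus $\operatorname{pr}(i'\ne i)\to0$.

If $X_i$ is not the largest value in its block, the conditional probability of $i'\ne i$ is at least $1/2$. So $X_i$ is the largest with probability tending to one. On the other hand, the maximum of $q-1$ standard normal variables exceeds $(2\log q)^{1/2}-C$ with probability at least $1/2$, for an absolute constant $C$. Writing $\Phi$ for the standard normal distribution function, we have
$$
\operatorname{pr}(X_i\text{ is not the largest})\ge\tfrac12\Phi\{(2\log q)^{1/2}-C-a\}. \tag{19}
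$$
This forces $a-(2\log q)^{1/2}\to\infty$. Since $q\ge1/(2\pi_0)$, part (a) follows.

For (b), take $\theta_2=\Delta$ and reveal $K_2-1$ members of $\mathcal G$. Let the last member be uniform among the remaining $K-K_2+1\ge\max(2,K/2)$ studies. A correct ordering identifies this member. The Bayes rule selects the largest remaining $X_k$, so (19) with $q=K-K_2+1$ gives the claim. ∎

## References

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* **83**, 1147–1184.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* **334**, 495–500.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Annals of Statistics* **46**, 1837–1875.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **48**, 1148–1185.

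Chen, H. and Mukherjee, D. (2026). Adaptive estimation and inference in semi-parametric heterogeneous clustered multitask learning via Neyman orthogonality. arXiv:2605.01907.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* **21**, C1–C68.

Chetverikov, D. and Manresa, E. (2022). Spectral and post-spectral estimators for grouped panel data models. arXiv:2212.13324.

Dzemski, A. and Okui, R. (2020). Convergence rate of estimators of clustered panel models with misclassification. arXiv:2008.04708.

Hájek, J. (1970). A characterization of limiting distributions of regular estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **14**, 323–330.

Hector, E. C. (2022). Fused mean structure learning in data integration with dependence. arXiv:2210.02198.

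Ke, Z. T., Fan, J., and Wu, Y. (2015). Homogeneity pursuit. *Journal of the American Statistical Association* **110**, 175–194.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics* **17**, 722–740.

Newey, W. K. and Smith, R. J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72**, 219–255.

Qu, A., Lindsay, B. G., and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. *Biometrika* **87**, 823–836.

Rabani, Y., Schulman, L. J., and Swamy, C. (2014). Learning mixtures of arbitrary distributions over large discrete domains. In *Proceedings of the 5th Conference on Innovations in Theoretical Computer Science*, 207–224.

Regev, O. and Vijayaraghavan, A. (2017). On learning mixtures of well-separated Gaussians. arXiv:1710.11592.

Su, L., Shi, Z., and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica* **84**, 2215–2264.

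Sun, B., Liu, Z., and Tchetgen Tchetgen, E. J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. *Biometrika* **110**, 953–971.

Tang, L. and Song, P. X.-K. (2016). Fused lasso approach in regression coefficients clustering: Learning parameter heterogeneity in data integration. *Journal of Machine Learning Research* **17**(113), 1–23.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

Vidal, R., Ma, Y., and Sastry, S. (2005). Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence* **27**, 1945–1959.

Wang, F., Wang, L., and Song, P. X.-K. (2016). Fused lasso with the adaptation of parameter ordering in combining multiple studies with repeated measurements. *Biometrics* **72**, 1184–1193.
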